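Claude

*Autonomous unpublished manuscript*

UDC 519.6

# EXACT LIMITS AND RATES IN THE APPROXIMATION OF VECTOR OPTIMIZATION PROBLEMS FOR ALMOST EVERY TOLERANCE

A problem with $m$ continuous criteria on a compact subset of $\mathbb R^n$ is replaced by problems with inexact criteria and smaller feasible sets. Norkin enclosed the cluster points of their $\varepsilon$-nondominated solutions between two sets. Under his assumptions we prove exact Hausdorff convergence for almost every tolerance $\varepsilon>0$. The rate has order $1/n$ in the data error, up to a logarithmic factor determined by a sharp integral test. If the criteria and a Whitney stratification of the feasible set have $(n-1)\min\{m,n+1\}+1$ continuous derivatives, the rate is linear for almost every $\varepsilon>0$. This order of smoothness is sharp for one and two criteria, and asymptotically sharp as $n\to\infty$, uniformly in $m$. No convexity is assumed.

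**Keywords:** vector optimization, epsilon-dominance, discrete approximation, rate of convergence, Sard's theorem.

## INTRODUCTION

This paper concerns the accuracy with which approximate solutions of a nonconvex vector problem can be recovered from inexact data. The problem is

$$F(x)=(F_1(x),\dots,F_m(x))\to\max_{x\in X},\tag{1}$$

with $X\subset\mathbb R^n$ nonempty and compact and $F$ continuous. Let $X^*(\varepsilon)$ be its set of $\varepsilon$-nondominated points, and let $X_N^*(\varepsilon^N)$ be the corresponding set for the $N$-th approximate problem. Norkin [1, Theorem 1], extending [2], proved that if $\varepsilon^N\to\varepsilon>0$ and the data converge in the sense of A1–A2 below, then

$$X^*(\varepsilon')\subseteq\liminf_N X_N^*(\varepsilon^N)\subseteq\limsup_N X_N^*(\varepsilon^N)\subseteq X^*(\varepsilon)\quad\text{for all }\varepsilon'<\varepsilon.\tag{2}$$

These inclusions give neither a limit nor an error estimate.

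Known estimates use more structure. Lipschitz stability of $\varepsilon$-solutions of convex scalar problems is due to Attouch and Wets [3], and sufficient conditions for Hölder stability in vector problems appear in [4]. Recent work treats perturbation stability of approximate solutions in set optimization [5] and Hölder error bounds for semialgebraic problems at zero tolerance [6].

The use of Sard's theorem to obtain regularity for almost all parameters goes back to Spingarn and Rockafellar [7]. For semialgebraic data, the Lipschitz property in our Theorem 3 follows from Ioffe's theorem [8]; see also [9]. For finitely smooth data, the closest work is that of Barbet, Dambrine, Daniilidis and Rifford [10] on critical values of minima of smooth families. We borrow from that line of work the idea of lifting a nonsmooth critical point to a product of manifolds by Carathéodory's theorem. Our examples build on Whitney's Cantor set construction [11].

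When does (2) become an equality with $X^*(\varepsilon)$, and how fast is the convergence? Theorem 1 is an elementary answer to the first question. Theorem 2 gives the sharp rate for almost every tolerance, with no assumptions beyond those of [1]. Theorems 3 and 4 show that the smoothness needed for a linear rate is about $n\min\{m,n\}$, and is exactly $2n-1$ for two criteria.

## PROBLEM SETTING

Sampling of expectations and discretization of $X$ lead to problems

$$F^N(x)\to\max_{x\in X^N},\qquad X^N\subseteq X,\quad N=1,2,\dots\tag{3}$$

Throughout, $\varepsilon^N\to\varepsilon>0$. We estimate the Hausdorff distance

$$R_N=d_H\big(X_N^*(\varepsilon^N),X^*(\varepsilon)\big).$$

Vector inequalities are componentwise, $|\cdot|$ is the maximum norm, and $\mathbf 1=(1,\dots,1)$. The modulus of continuity of $F$ is $\omega$. Null sets refer to Lebesgue measure. A function is $C^s$ on $X$ if it extends to a $C^s$ function near $X$; noninteger $s$ denotes the usual Hölder class.

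We use three classical results.

* **Sard [12].** The critical values of a $C^k$ map from a $d$-dimensional $C^k$ manifold to $\mathbb R^m$ form a null set if $k\ge\max\{1,d-m+1\}$.
* **Clarke [13, Proposition 2.1.2, Theorem 2.5.1].** If $G$ is Lipschitz on $\mathbb R^m$, then $\limsup_{t\downarrow0}(G(y+tv)-G(y))/t\le\max_\xi\xi\cdot v$, where $\xi$ runs over the limits of gradients $\nabla G(y_j)$ with $y_j\to y$.
* **Philipp [14].** Let $b\ge2$ be an integer, and let the lengths of intervals $I_j\subseteq[0,1)$ have infinite sum. For almost every $t$, the fractional part of $b^jt$ lies in $I_j$ for infinitely many $j$.

## MAIN RESULTS

**Definition 1** ($\varepsilon$-nondominated points [1]). The set $X^*(\varepsilon)$ consists of those $x\in X$ for which no $z\in X$ satisfies $F(z)>F(x)+\varepsilon$. The sets $X_N^*(\varepsilon^N)$ are defined likewise for (3).

We use the standard gap function

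$$G(y)=\max_{z\in X}\min_i\,(F_i(z)-y_i),\qquad g(x,\varepsilon)=G(F(x)+\varepsilon).$$

The function $G$ is nonincreasing and 1-Lipschitz, and $G(y+t\mathbf 1)=G(y)-t$. Hence

$$X^*(\varepsilon+t\mathbf 1)=\{x\in X:\ g(x,\varepsilon)\le t\}.\tag{4}$$

For every $z\in X$ there is $z'\in X^*(0)$ with $F(z')\ge F(z)$: maximize $\sum_iF_i$ over $\{F\ge F(z)\}$. In particular, $X^*(\varepsilon)$ is nonempty and compact for $\varepsilon\ge0$.

**Definition 2** (modulus of stability). For $0<\delta\le\min_i\varepsilon_i$, put

$$D(\varepsilon,\delta)=d_H\big(X^*(\varepsilon-\delta\mathbf 1),X^*(\varepsilon+\delta\mathbf 1)\big).$$

This quantity is nondecreasing in $\delta$. The approximations are subject to two assumptions.

**A1.** $|F^N-F|\le\eta_N$ on $X^N$, where $0<\eta_N\to0$.

**A2.** Each point of $X^*(\varepsilon)$ is within $h_N$ of some point of $X^N$, where $h_N\to0$.

By compactness, these are equivalent to the assumptions of [1]: continuous convergence of $F^N$ (applied there also along subsequences) and $X^*(\varepsilon)\subseteq\liminf X^N$. The total data error is

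$$\delta_N=2\eta_N+\omega(h_N)+|\varepsilon^N-\varepsilon|.$$

**Lemma 1.** If A1–A2 hold and $\delta_N\le\min_i\varepsilon_i$, then $R_N\le h_N+D(\varepsilon,\delta_N)$.

*Proof.* Let $x\in X^N\setminus X^*(\varepsilon+\delta_N\mathbf 1)$. Then $F(z)>F(x)+\varepsilon+\delta_N\mathbf 1$ for some $z\in X^*(0)\subseteq X^*(\varepsilon)$. A point $z'\in X^N$ within $h_N$ of $z$ satisfies $F^N(z')>F^N(x)+\varepsilon^N$. Thus $X_N^*(\varepsilon^N)\subseteq X^*(\varepsilon+\delta_N\mathbf 1)$.

Now let $x\in X^*(\varepsilon-\delta_N\mathbf 1)$, and take $x'\in X^N$ within $h_N$ of $x$. If $F^N(z)>F^N(x')+\varepsilon^N$ for some $z\in X^N$, then $F(z)>F(x)+\varepsilon-\delta_N\mathbf 1$, which is impossible. So $x'\in X_N^*(\varepsilon^N)$. The two conclusions give the estimate. ∎

**Lemma 2.** Let $\varepsilon>0$ and $0<\delta\le c=\frac13\min_i\varepsilon_i$. There are continuous $F^\pm$ with $|F^\pm-F|\le\delta$ whose $\varepsilon$-nondominated sets on $X$ are $X^*(\varepsilon\pm\delta\mathbf 1)$.

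*Proof.* Put $\varphi(x)=\min\{1,\max\{0,g(x,0)/c-1\}\}$ and $F^\pm=F\pm\delta\varphi\mathbf 1$. On $X^*(0)$ we have $F^\pm=F$. If $\varphi(z)>0$, then $F(z)+\delta\mathbf 1<F(z')$ for some $z'\in X^*(0)$. Therefore $F$, $F^+$ and $F^-$ have the same function $G$, and the $\varepsilon$-nondominated set of $F^\pm$ is $\{g(\cdot,\varepsilon)\le\pm\delta\varphi\}$.

Where $\varphi(x)<1$, we have $g(x,\varepsilon)\le g(x,0)-3c<-\delta$. So this set equals $\{g(\cdot,\varepsilon)\le\pm\delta\}$. ∎

**Remark 1.** By Lemma 2, an error $\delta$ in the criteria alone can produce an error of at least $D(\varepsilon,\delta)/2$ in the solution set, with $X^N=X$ and $\varepsilon^N=\varepsilon$. All lower bounds for $D$ below are therefore worst-case lower bounds for scheme (3). Moreover, any method that receives the data $F$ errs by at least $D(\varepsilon,\delta)/2$ for one of the two possible true objectives $F^\pm$.

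**Theorem 1** (on the exact limit). Let $E$ be the set of $\varepsilon>0$ for which $g(\cdot,\varepsilon)$ has a local minimum on $X$ with value $0$.

1) If $\varepsilon\notin E$, then A1–A2 imply $R_N\to0$. If $\varepsilon\in E$, then $R_N\not\to0$ for some approximations satisfying A1–A2.

2) The set $E$ lies in a countable union of Lipschitz hypersurfaces, and so is null.

*Proof.* By (4) and compactness, as $\delta\downarrow0$ the sets $X^*(\varepsilon+\delta\mathbf 1)$ converge to $X^*(\varepsilon)$, while the sets $X^*(\varepsilon-\delta\mathbf 1)$ converge to the closure of $\{g(\cdot,\varepsilon)<0\}$. The limits agree exactly when $\varepsilon\notin E$. Lemmas 1 and 2 give 1).

For an open ball $B$ with rational centre and radius that meets $X$, put $G_B(\varepsilon)=\inf_{B\cap X}g(\cdot,\varepsilon)$. Every $\varepsilon\in E$ is a zero of some $G_B$. This function is Lipschitz and satisfies $G_B(\varepsilon+t\mathbf 1)=G_B(\varepsilon)-t$. Its zero set is thus the Lipschitz graph $\{u+G_B(u)\mathbf 1:\ u\cdot\mathbf 1=0\}$. ∎

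Both sharpness results use the following variant of Whitney's construction.

**Lemma 3.** Let $d\ge1$, $\kappa>0$ and $0<\alpha_i=O(3^{-\kappa i})$. Let $C$ be the set of sums $\sum_{i\ge1}e_i\alpha_i$ with digits $e_i\in\{0,\dots,3^d-1\}$. There are functions $f,f^+:\mathbb R^d\to[0,\max C]$, of class $C^s$ for every $s<\kappa$, with these properties.

(a) For each $w$, some $c\in C$ satisfies $f(w)\le c\le f^+(w)$. For each $c\in C$, some $w\in[0,1]^d$ satisfies $f(w)=f^+(w)=c$.

(b) For each partial sum $c=\sum_{i\le J}e_i\alpha_i$, there is $w\in[0,1]^d$ such that $f(w)=c$ and $f(w')\ge c$ whenever $|w'-w|\le3^{-J}/4$.

*Proof.* Start from $[0,1]^d$. To form generation $i$, cut each cube of generation $i-1$ into $3^d$ equal cubes, and shrink each of these about its centre by the factor $1-(i+1)^{-2}$. Label the children of each cube bijectively by the digits $e(Q)$, giving the central child the label $0$. Cubes of generation $i$ have side at least $3^{-i}/2$.

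Choose smooth functions $0\le\chi_Q\le1$, equal to $1$ on $Q$ and supported in the interior of the unshrunk cube, whose derivatives of order $l$ are $O((i^23^i)^l)$. With the inner sums taken over generation $i$, set

$$f=\sum_i\alpha_i\sum_Qe(Q)\chi_Q,\qquad f^+=\max C-\sum_i\alpha_i\sum_Q(3^d-1-e(Q))\chi_Q.$$

Supports within a generation are disjoint. By interpolation, the $i$-th terms have $C^s$ norm $O(\alpha_i(i^23^i)^s)$, which is summable for $s<\kappa$.

The cubes with $\chi_Q(w)>0$ form a nested chain. Their labels, continued by zeros if the chain is finite, define $c\in C$. Termwise comparison gives $f(w)\le c\le f^+(w)$, with equality at the common point of an infinite chain. This proves (a). For (b), take the centre of the cube with labels $e_1,\dots,e_J$. ∎

**Theorem 2** (on the rate for continuous criteria). Let $\psi:(0,1]\to(0,\infty)$ be nondecreasing, and consider the condition

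$$\int_0^1\psi(\delta)^{-n}\,d\delta<\infty.\tag{5}$$

1) If (5) holds, then for every problem (1) and almost every $\varepsilon>0$ we have $D(\varepsilon,\delta)=o(\psi(\delta))$ as $\delta\downarrow0$. For these $\varepsilon$, A1–A2 imply
$$R_N\le h_N+o(\psi(\delta_N)).$$

2) For all $n,m$ there is $F:[0,1]^n\to\mathbb R^m$, independent of $\psi$ and of class $C^s$ for every $s<n$, with the following property. If (5) fails, then $\limsup_{\delta\downarrow0}D(\varepsilon,\delta)/\psi(\delta)=\infty$ for almost every $\varepsilon\in(0,1)^m$.

For example, the rate $(\delta\ln^2(9/\delta))^{1/n}$ holds almost everywhere for every problem, while $(\delta\ln(9/\delta))^{1/n}$ does not.

*Proof.* 1) Let $M(r)$ be the largest number of points of $X$ with mutual distances greater than $r$. Then $M(r)\le\mathrm{const}\cdot(1+r^{-n})$. Fix $u\in\mathbb R^m$ and write $S(t)=X^*(u+t\mathbf 1)$. Let $T(r,\delta)$ be the set of $t$ for which $D(u+t\mathbf 1,\delta)$ is defined and exceeds $r$.

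Suppose that $t_1<\dots<t_p$ lie in $T(r,\delta)$ and are at least $2\delta$ apart. Choose $x_j\in S(t_j+\delta)$ at distance greater than $r$ from $S(t_j-\delta)$. For $i<j$ we have $x_i\in S(t_j-\delta)$, so $|x_i-x_j|>r$. Hence $p\le M(r)$. Taking a maximal such family shows that $T(r,\delta)$ has outer measure at most $4\delta M(r)$.

For a positive integer $K$, put $r_j=\psi(2^{-j-1})/K$. By (5), $\sum_j2^{-j}M(r_j)<\infty$. By the Borel–Cantelli lemma, almost every positive $\varepsilon$ on the line $u+\mathbb R\mathbf 1$ satisfies $D(\varepsilon,2^{-j})\le r_j$ for all large $j$.

This is a Borel condition on $\varepsilon$. Indeed, $\operatorname{dist}(x,X^*(\varepsilon))$ is lower semicontinuous in $\varepsilon$, and $D$ is a supremum of differences of such functions over a countable dense set of $x$. By Fubini's theorem the condition holds for almost every $\varepsilon>0$ and all $K$. Monotonicity gives $D(\varepsilon,\delta)\le\psi(\delta)/K$ for all small $\delta$. Lemma 1 completes the proof of 1).

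2) Apply Lemma 3 with $d=\kappa=n$ and $\alpha_i=3^{-ni}$, and put $F=-f\mathbf 1$. Since $\min f=0$, we have $X^*(\varepsilon)=\{f\le t\}$ with $t=\max_i\varepsilon_i$. The partial sums of length $j$ are all the multiples of $3^{-nj}$ in $[0,1)$. If one of them is at distance less than $\delta$ from $t$, property (b) gives $D(\varepsilon,\delta)\ge3^{-j}/4$.

Suppose that (5) fails. Let $\tau_j$ be half the length of the interval $\{\psi\le3^{-j}\}$. Then $0<\tau_j\to0$ and $\psi(\tau_j)\le3^{-j}$. Also $\sum_j3^{nj}\tau_j=\infty$, because

$$\int_0^1\psi^{-n}\le1+2\sum_{j\ge0}3^{n(j+1)}\tau_j.$$

By Philipp's theorem, for almost every $t$ the fractional part of $3^{nj}t$ is less than $3^{nj}\tau_j$ infinitely often. For large such $j$ we obtain $D(\varepsilon,\tau_j)\ge\psi(\tau_j)/4$. Apply this to $K\psi$ for $K=1,2,\dots$ ∎

For a linear rate we impose a condition on the feasible set.

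**A3.** The set $X$ is a finite disjoint union of $C^k$ submanifolds of $\mathbb R^n$, called strata, satisfying Whitney's condition (a). Writing $T_x$ for the tangent space at $x$ to its stratum, this means that if $X\ni x_j\to x$ and $w\in T_x$, then there are $w_j\in T_{x_j}$ with $w_j\to w$.

Polytopes, compact $C^k$ manifolds with boundary and compact semialgebraic sets satisfy A3.

**Theorem 3** (on the linear rate). Let $k=(n-1)\min\{m,n+1\}+1$. Suppose that A3 holds and $F\in C^k$. Then $\varepsilon\mapsto X^*(\varepsilon)$ is locally Lipschitz in $d_H$ on an open subset of full measure of the positive orthant. For every $\varepsilon$ in this subset, A1–A2 imply

$$R_N=O\big(\eta_N+h_N+|\varepsilon^N-\varepsilon|\big).$$

*Proof.* **Step 1: multipliers.** Let $z$ attain the maximum defining $G(y)$. Put

$$I(y,z)=\{i:\ F_i(z)-y_i=G(y)\},$$
$$L(y,z)=\{\lambda\in\mathbb R^m:\ \lambda_i=0\text{ for }i\notin I(y,z),\ \ \lambda\cdot F'(z)w=0\text{ for all }w\in T_z\}.$$

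Let $\Lambda(y)$ consist of all $\lambda\ge0$ with $\lambda\cdot\mathbf 1=1$ that lie in $L(y,z)$ for some maximizer $z$. By compactness and A3, $\Lambda$ has a closed graph.

A vector $v\in L(y,z)^\perp$ agrees on $I(y,z)$ with $F'(z)w$ for some $w\in T_z$, which can be chosen linearly in $v$. Moving $z$ along its stratum by $w+o(|w|)$ gives

$$G(y+v)\ge G(y)-o(|v|),\qquad v\in L(y,z)^\perp.\tag{6}$$

Hence $\nabla G(y)\in L(y,z)$ whenever the gradient exists. Monotonicity and $G(y+t\mathbf 1)=G(y)-t$ then give $-\nabla G(y)\in\Lambda(y)$. By Clarke's result, for all $y$ and $v$,

$$\limsup_{t\downarrow0}\frac{G(y+tv)-G(y)}t\le\max_{\lambda\in\Lambda(y)}(-\lambda\cdot v).\tag{7}$$

If $L(y,z)$ is a line spanned by $\lambda\in\Lambda(y)$, we may apply (6) to $v-(\lambda\cdot v)\mathbf 1$ and obtain

$$G(y+v)\ge G(y)-\lambda\cdot v-o(|v|),\qquad v\in\mathbb R^m.\tag{8}$$

**Step 2: stability at noncritical tolerances.** For $x\in X$, let $A\lambda$ denote the functional $w\mapsto\lambda\cdot F'(x)w$ on $T_x$. Call $\varepsilon>0$ *critical* if, for some $x\in X$ and $y=F(x)+\varepsilon$,

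$$G(y)=0,\qquad 0\in\operatorname{conv}A\Lambda(y).\tag{9}$$

We claim that for noncritical $\varepsilon$ there are $r,K>0$ such that

$$\operatorname{dist}(x,X^*(\varepsilon'))\le Kg(x,\varepsilon')\quad\text{if }|\varepsilon'-\varepsilon|\le r,\ \ 0<g(x,\varepsilon')\le2r.\tag{10}$$

Otherwise there are $\varepsilon_j\to\varepsilon$ and $\bar x_j\in X$ with $0<g(\bar x_j,\varepsilon_j)\to0$ and $\operatorname{dist}(\bar x_j,X^*(\varepsilon_j))>jg(\bar x_j,\varepsilon_j)$. As in Ekeland's principle, let $x_j$ minimize $\max\{g(x,\varepsilon_j),0\}+|x-\bar x_j|/j$ on $X$. Then $|x_j-\bar x_j|\le jg(\bar x_j,\varepsilon_j)$, so $0<g(x_j,\varepsilon_j)\le g(\bar x_j,\varepsilon_j)$. For $x\in X$ near $x_j$,

$$g(x,\varepsilon_j)\ge g(x_j,\varepsilon_j)-|x-x_j|/j.$$

By (7), for each $w\in T_{x_j}$ some $\lambda\in\Lambda(F(x_j)+\varepsilon_j)$ satisfies $\lambda\cdot F'(x_j)w\le|w|/j$. Pass to a subsequence with $x_j\to x$, and put $y=F(x)+\varepsilon$. Then $G(y)=0$. By A3 and closedness of $\Lambda$, we have $\min_{\lambda\in\Lambda(y)}\lambda\cdot F'(x)w\le0$ for every $w\in T_x$. The separation theorem gives (9), a contradiction.

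If $x\in X^*(\varepsilon'')$, then $g(x,\varepsilon')\le|\varepsilon'-\varepsilon''|$. So (10) implies the Lipschitz property near $\varepsilon$. Since $F$ is Lipschitz on $X$, Lemma 1 gives the stated rate. It remains to show that the critical tolerances form a null set.

**Step 3: critical tolerances.** Put $\mu=\min\{m,n+1\}$ and assume (9). The map $A$ has a nontrivial kernel, so its rank is at most $\mu-1$. By Carathéodory's theorem, there are at most $\mu$ vectors $\lambda^q\in\Lambda(y)$ and weights $\theta_q>0$ with $\sum_q\theta_qA\lambda^q=0$. Choose maximizers $z_q$ with $\lambda^q\in L_q=L(y,z_q)$, and write $I_q=I(y,z_q)$.

Select an inclusion-minimal subfamily $L_1,\dots,L_p$ whose sum contains a nonzero vector of $\ker A$. No member lies in the sum of the others. Thus, in any ordering,

$$\dim(L_1+\dots+L_j)\ge\dim L_1+j-1.\tag{11}$$

There are three cases. In each we place $\varepsilon$ in one of countably many null sets.

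*Case 1: $I_1,\dots,I_p$ are all singletons.* This includes $m=1$. If $I_q=\{i\}$, then $G(y)=0$ forces $z_q$ to be a local maximizer of $F_i$ on $X$, with value $y_i$. There are only countably many local maximum values, since each is the supremum over a rational ball. So for $I=\bigcup_{q\le p}I_q$, the subvector $y_I$ lies in a fixed countable set.

A nonzero vector of $\ker A$ is supported in $I$. Hence $F_I(x)$ is a critical value of $F_I$ on the stratum of $x$. Since $k\ge n$, Sard's theorem places $\varepsilon_I=y_I-F_I(x)$ in a fixed null set.

*Case 2: $p<\mu$ and, after reordering, $|I_1|\ge2$.* Let $S_0,\dots,S_p$ be the strata of $x,z_1,\dots,z_p$. On $S_0\times\dots\times S_p\times\mathbb R^m$ consider the map

$$\Phi(x,z_1,\dots,z_p,y)=\big(F_i(z_q)-y_i\big)_{q\le p,\ i\in I_q},$$

which vanishes at our point. The linear relations among the differentials of its components there are exactly the tuples $(\nu^q)\in\prod_qL_q$ with $\sum_q\nu^q=0$. By (11), its rank is therefore

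$$\rho=\sum_{q\le p}(|I_q|-\dim L_q)+\dim(L_1+\dots+L_p)\ge|I_1|+p-1\ge p+1.$$

Choose $\rho$ components with independent differentials at our point. The set where they vanish and have independent differentials is a $C^k$ manifold $P$, and

$$\dim P\le(p+1)(n-1)+m\le k+m-1.$$

Only finitely many manifolds $P$ arise in this way. At our point, the tangent space of $P$ is $\ker\Phi'$.

Take $0\ne\nu=\sum_q\nu^q\in\ker A$ with $\nu^q\in L_q$. A tangent vector $(w_0,\dots,w_p,v)$ satisfies $\nu^q\cdot v=\nu^q\cdot F'(z_q)w_q=0$ for each $q$. Hence $\nu\cdot(v-F'(x)w_0)=0$. So $\varepsilon$ is a critical value of the map $y-F(x)$ on $P$, and Sard's theorem applies.

*Case 3: $p=\mu\ge2$.* The subfamily is now the whole family. Every $L_q$ is a line. Indeed, if $\dim L_1\ge2$, then (11) gives $\dim(L_1+\dots+L_{p-1})\ge\mu>\operatorname{rank}A$, contradicting minimality. Thus (8) holds for every $\lambda^q$. Minimality also shows that the $\lambda^q$ are linearly independent, and that any $\mu-1$ of the $A\lambda^q$ are linearly independent.

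Suppose that $\mu=n+1$. Then $T_x=\mathbb R^n$, and the relation $\sum_q\theta_qA\lambda^q=0$ gives $\max_q(-\lambda^q\cdot F'(x)w)\ge c|w|$ for some $c>0$. By (8), $x$ is a local minimizer of $g(\cdot,\varepsilon)$. Hence $\varepsilon$ lies in the null set $E$ of Theorem 1.

Suppose that $\mu=m$. The $\lambda^q$ form a basis, so some combination $\nu$ of them with positive coefficients is a rational vector. If $G(y+v)\le0$, then (8) gives $\lambda^q\cdot v\ge-o(|v|)$ for all $q$. As $\max_q|\lambda^q\cdot v|\ge c|v|$, it follows that $\nu\cdot v>0$ when $v\ne0$ is small. Thus $y$ is the unique minimizer of a rational linear form on the intersection of $\{G\le0\}$ with a rational ball. There are countably many such $y$. Since $F(x)$ is a critical value of $F$ on a stratum, $\varepsilon=y-F(x)$ again lies in a fixed null set. ∎

The next theorem shows that the required smoothness really grows with the number of criteria.

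**Theorem 4** (on the necessary smoothness). Let $a_1,\dots,a_b$, $b\ge1$, be positive integers with $m'=\sum_j(a_j+1)\le\min\{m,n\}$, and put

$$\kappa=n+1+\sum_{j=1}^b\big(a_j(n-a_j)-1\big).$$

For every $s<\kappa$ there are $\gamma<1$ and a $C^s$ map $F:[0,1]^n\to\mathbb R^m$ such that $\limsup_{\delta\downarrow0}D(\varepsilon,\delta)/\delta^\gamma=\infty$ on a set of tolerances $\varepsilon>0$ of positive measure.

*Proof.* We build a Pareto front from several Cantor families of ridges. The hollows between the ridges will produce new, well separated solutions at very closely spaced tolerances.

Put $p=\sum_ja_j$, and call the indices $1,\dots,p$ *ordinary*. Split $\{1,\dots,m'\}$ into blocks $I_j$, each consisting of $a_j$ ordinary indices and the index $p+j$. Define

$$\sigma_j(y)=-\sum_{i\in I_j}y_i,\qquad \ell(y)=\sum_{q=1}^py_q-\sum_{j=1}^b\sigma_j(y).$$

The form $\ell$ has nonnegative coefficients, and $\ell(\mathbf 1)\ge3$. Put $d_0=n-m'+1\ge1$, and $d_q=n-a_j+1$ for ordinary $q\in I_j$. Then $d_0+\dots+d_p=\kappa\ge3$. We may assume $s>1$. Fix $\theta>0$ with $s<\kappa/(1+\theta)$.

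**Step 1: Cantor sets.** Set $J_0=0$, $u_l=2+\lfloor\theta J_{l-1}\rfloor$, $J_l=J_{l-1}+u_l$ and $\tau_l=3^{-\kappa J_l}$. For $0\le q\le p$ and $J_{l-1}<i\le J_l$, put

$$\alpha_{q,i}=\tau_l\,3^{(d_0+\dots+d_{q-1})u_l+d_q(J_l-i)}.$$

Then $\alpha_{q,i}<\tau_{l-1}=O(3^{-\kappa i/(1+\theta)})$. Lemma 3 in dimension $d_q$ gives sets $C_q$ and $C^s$ functions $f_q,f_q^+$.

The digits of the $p+1$ families fill each position of a ternary expansion exactly once. In particular, $C_q\subseteq[0,1]$. As the $c_q$ run over the partial sums of length $J_l$, the total $c_0+\dots+c_p$ runs exactly once over the multiples of $\tau_l$ in $[0,1)$. The largest tail $\beta_{q,l}=(3^{d_q}-1)\sum_{i>J_l}\alpha_{q,i}$ is at most $\tau_l$.

Call $(c_0,\dots,c_p)$ *admissible* if the last digit of $c_q$ is zero for every $q\ge1$. All partial sums of length $J_l$ in family $q$ are multiples of $\alpha_{q,J_l}$. So for an admissible tuple and $q\ge1$, the interval

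$$\Gamma_q=(c_q+\beta_{q,l},\ c_q+\alpha_{q,J_l})$$

misses $C_q$ and has both endpoints in $C_q$. Its length does not depend on the tuple and is at least $r_l=(3^{u_l}-1)\tau_l$.

Define $y^*\in\mathbb R^{m'}$ by taking $y_q^*$ to be the left endpoint of $\Gamma_q$, and $\sigma_j(y^*)$ to be the least length of $\Gamma_q$ over ordinary $q\in I_j$. Then $|y^*|\le m$. The number $t^*=\ell(y^*)+c_0$ differs from $c_0+\dots+c_p$ by a quantity that depends only on $l$ and tends to zero.

Let $U_l$ be the union, over admissible tuples, of the open intervals of length $\tau_l$ centred at $t^*$. These intervals are disjoint, so $U_l$ has measure at least $3^{-\kappa}$. The sets $U_l$ are uniformly bounded. Hence the set $U\subseteq[0,1]$ of points lying in infinitely many $U_l$ has measure at least $3^{-\kappa}$.

**Step 2: the criteria.** Put $\Omega=\{\varepsilon\in(0,5)^m:\ 1<\ell(\varepsilon)<4\}$ and $t(\varepsilon)=\ell(\varepsilon)-2$. Let $H$ be a linear isomorphism of $\mathbb R^{m'-1}$ onto $\{y\in\mathbb R^m:\ \ell(y)=0,\ y_i=0\text{ for }i>m'\}$. Let $\mathbf e$ be the $m'$-th unit vector. For $(v,w)\in\mathbb R^{m'-1}\times\mathbb R^{d_0}$, define

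$$\Psi^0(v,w)=Hv-(f_0(w)+2)\mathbf e.$$

Then $y=\Psi^0(v,w)+\varepsilon$ satisfies

$$\ell(y)+f_0(w)=t(\varepsilon).\tag{12}$$

Conversely, given $\varepsilon$ and $w$, any values $y_1,\dots,y_{m'}$ satisfying (12) are produced by a unique $v$. Choose $K\ge2$ so that $|v|\le K-1$ whenever $\varepsilon\in\Omega$ and these values lie in $[-m,m]$. Put $B_0=[-K,K]^n$, and choose $M$ with $|\Psi^0|+5<M$ on the closed unit neighbourhood of $B_0$.

For ordinary $q\in I_j$, put $B_q=[-M,M]^n$ and define $\Psi^q(v,w)$ on $\mathbb R^{a_j-1}\times\mathbb R^{d_q}$ as follows:

* component $q$ is $f_q(w)$;
* the other ordinary components in $I_j$ are the coordinates of $v$;
* component $p+j$ is $-f_q^+(w)-\sum_iv_i$;
* all components outside $I_j$ equal $M$.

Translate the cubes $B_0,\dots,B_p$, together with their maps, so that their closed unit neighbourhoods are disjoint. Take smooth functions $0\le\chi_q\le1$ supported in these neighbourhoods and equal to $1$ on $B_q$. Let $M'\ge M$ bound each $|\Psi^q|$ on the support of $\chi_q$. Set

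$$F=\sum_{q=0}^p\chi_q\Psi^q-\Big(1-\sum_{q=0}^p\chi_q\Big)M'\mathbf 1$$

on a cube $X$ containing all the supports. This map is $C^s$. Rescaling $X$ to $[0,1]^n$ only multiplies $D$ by a constant.

We claim that for $x\in B_0$, $\varepsilon\in\Omega$ and $y=F(x)+\varepsilon$,

$$x\in X^*(\varepsilon)\iff C_q\cap\big(y_q,\ y_q+\sigma_j(y)\big)=\varnothing\ \text{ for all }j\text{ and all ordinary }q\in I_j.\tag{13}$$

Here the interval is empty if $\sigma_j(y)\le0$.

Suppose that $F(z)>y$. Since $y>-M'\mathbf 1$, the point $z$ lies in the support of some $\chi_q$, and $\Psi^q(z)\ge F(z)>y$. The case $q=0$ is impossible, because $\ell(\Psi^0(z))\le-2<\ell(y)$. For ordinary $q\in I_j$, write $z=(v,w)$ and take $c\in C_q\cap[f_q(w),f_q^+(w)]$. Then $y_q<c$ and $\sum_{i\in I_j\setminus\{q\}}y_i<-c$, that is, $y_q<c<y_q+\sigma_j(y)$.

Conversely, given such a $c$, choose $w\in[0,1]^{d_q}$ with $f_q(w)=f_q^+(w)=c$. Take the coordinates of $v$ slightly larger than the corresponding $y_i$. This gives $z\in B_q$ with $F(z)>y$, and (13) follows.

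**Step 3: the lower bound.** The set of $\varepsilon\in\Omega$ with $t(\varepsilon)\in U$ has positive measure. Fix such an $\varepsilon$. Take a large $l$, so that $\varepsilon\pm\tau_l\mathbf 1\in\Omega$, and an admissible tuple with $|t(\varepsilon)-t^*|<\tau_l/2$. There is $\varepsilon'=\varepsilon+\tau\mathbf 1$ with $|\tau|\le\tau_l$ and $t(\varepsilon')=t^*$.

Choose $w^*$ by Lemma 3(b) for the partial sum $c_0$. By (12), there is $x^*=(v^*,w^*)\in B_0$ for which the first $m'$ components of $F(x^*)+\varepsilon'$ form $y^*$. By (13),

$$x^*\in X^*(\varepsilon')\subseteq X^*(\varepsilon+\tau_l\mathbf 1).$$

Let $K_1\ge1$ be a Lipschitz constant of $F$. Suppose that $x=(v,w)\in X^*(\varepsilon-\tau_l\mathbf 1)$ satisfies $|x-x^*|\le r_l/(10mK_1)$. Then $x\in B_0$. Put $y=F(x)+\varepsilon-\tau_l\mathbf 1$. Since $\tau_l=o(r_l)$, for large $l$ the first $m'$ components of $y$ are within $r_l/(5m)$ of those of $y^*$.

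For ordinary $q\in I_j$, the interval $(y_q,y_q+\sigma_j(y))$ therefore contains the point $y_q^*+\sigma_j(y^*)/2$ of $\Gamma_q$. It misses $C_q$ by (13), so it lies inside $\Gamma_q$. Consequently $y_q\ge y_q^*$ and $\sigma_j(y)\le\sigma_j(y^*)$ for all $q$ and $j$, which gives $\ell(y)\ge\ell(y^*)$.

Also $|w-w^*|\le r_l\le3^{-2J_l}\le3^{-J_l}/4$, so $f_0(w)\ge c_0$. Now (12) yields the contradiction

$$t^*\le\ell(y)+f_0(w)=t(\varepsilon-\tau_l\mathbf 1)\le t(\varepsilon)-3\tau_l<t^*.$$

Thus $D(\varepsilon,\tau_l)\ge(3^{u_l}-1)\tau_l/(10mK_1)$ for infinitely many $l$. Since $u_l/J_l\to\theta/(1+\theta)$, any $\gamma$ with $1-\frac{\theta}{\kappa(1+\theta)}<\gamma<1$ has the required property. ∎

**Corollary** (on the smoothness threshold). Let $s^*(n,m)$ be the infimum of those $s$ for which every $C^s$ map $F:[0,1]^n\to\mathbb R^m$ satisfies $D(\varepsilon,\delta)=O(\delta)$ for almost every $\varepsilon>0$. Then

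$$s^*(n,1)=n,\qquad s^*(n,2)=2n-1,$$
$$mn-(m-1)^2\le s^*(n,m)\le mn-(m-1)\qquad\text{for }m\le n,$$
$$\Big(1-\frac3{\sqrt n}\Big)\,n\min\{m,n\}\le s^*(n,m)\le n\min\{m,n\}\qquad\text{for all }m,n.$$

*Proof.* The upper bounds follow from Theorem 3. Theorem 2 with $\psi(\delta)=\delta$ gives $s^*\ge n$. For $2\le m\le n$, Theorem 4 with the single number $a_1=m-1$ gives $s^*\ge mn-(m-1)^2$. This proves the first two lines.

For the last lower bound, put $\nu=\min\{m,n\}$. We may assume $n>9$ and $\nu\ge2$. Split $\nu$ into $b=\lceil\nu/\sqrt n\rceil<\nu$ positive parts $a_j+1\le\lceil\sqrt n\rceil$, and discard those with $a_j=0$. Theorem 4 gives

$$s^*\ge n+1+(\nu-b)(n-\sqrt n)-b\ge\nu n-3\nu\sqrt n.\qquad∎$$

**Remark 2.** The exceptional sets in Theorems 1–3 do not depend on the approximations. If $\varepsilon$ is drawn once from any density on the positive orthant, the convergence statements hold with probability one for all approximations satisfying A1–A2. The constants depend on the problem and on $\varepsilon$.

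**Remark 3.** Let $F(x)=\mathrm E f(x,\xi)$, where $f(x,\xi)$ is square integrable and Lipschitz in $x$ with a square-integrable constant. For averages of $N$ independent observations, $\eta_N=O_P(N^{-1/2})$ [15, Chapter 5]. Take $\varepsilon^N=\varepsilon$ and $h_N=O(N^{-1/2})$. For almost every $\varepsilon>0$, Theorem 2 gives $R_N=O_P\big(N^{-1/(2n)}(\ln N)^{2/n}\big)$. Under the assumptions of Theorem 3, this improves to $R_N=O_P(N^{-1/2})$.

## CONCLUSIONS

Under the assumptions of [1], the inclusions (2) become exact Hausdorff convergence for all positive tolerances outside countably many Lipschitz hypersurfaces. Condition (5) describes precisely the rates that hold for every continuous problem at almost every tolerance. For sufficiently smooth criteria on a Whitney stratified set, the error is linear in the data error at almost every tolerance.

The smoothness threshold for the linear rate is $n$ for one criterion, $2n-1$ for two, and $(1+o(1))\,n\min\{m,n\}$ in general as $n\to\infty$. Its exact value for $m\ge3$ and $n\ge2$ is not determined here, and the results do not cover zero tolerance.

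1. Norkin B.V. On the approximation of vector optimization problems // Kibernetika i vychislitel'naya tekhnika. — 2015.
2. Norkin B.V. Sample approximations of multiobjective stochastic optimization problems // Optimization Online, preprint 4655. — November 2014.
3. Attouch H., Wets R.J-B. Quantitative stability of variational systems: III. ε-approximate solutions // Math. Programming. — 1993. — 61. — P. 197–214.
4. Anh L.Q., Nguyen K.T., Tam T.N. On Hölder continuity of approximate solution maps to vector equilibrium problems // Turkish J. Math. — 2017. — 41. — P. 1591–1607.
5. Han Y. Cone sequential compactness, weak minimal point sets, and applications to set optimization problems // arXiv:2612.31957. — 2026.
6. Jiao L., Lee J.H., Pham T.-S. Pareto optimality under nondegeneracy at infinity // arXiv:2610.24983. — 2026.
7. Spingarn J.E., Rockafellar R.T. The generic nature of optimality conditions in nonlinear programming // Math. Oper. Res. — 1979. — 4. — P. 425–430.
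8. Ioffe A.D. A Sard theorem for tame set-valued mappings // J. Math. Anal. Appl. — 2007. — 335. — P. 882–901.
9. Bolte J., Hochart A., Pauwels E. Qualification conditions in semi-algebraic programming // arXiv:1705.08219. — 2018.
10. Barbet L., Dambrine M., Daniilidis A., Rifford L. Sard theorems for Lipschitz functions and applications in optimization // Israel J. Math. — 2016. — 212. — P. 757–790.
11. Whitney H. A function not constant on a connected set of critical points // Duke Math. J. — 1935. — 1. — P. 514–517.
12. Sard A. The measure of the critical values of differentiable maps // Bull. Amer. Math. Soc. — 1942. — 48. — P. 883–890.
13. Clarke F.H. Optimization and nonsmooth analysis. — New York: Wiley, 1983.
14. Philipp W. Some metrical theorems in number theory // Pacific J. Math. — 1967. — 20. — P. 109–127.
15. Shapiro A., Dentcheva D., Ruszczyński A. Lectures on stochastic programming: Modeling and theory. 2nd ed. — Philadelphia: SIAM, 2014.
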